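# Complexity Analysis of a Trust Funnel Algorithm with an Exponent Determined by Degeneracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A new first phase is proposed for trust funnel methods in equality constrained optimization. Curtis, Robinson, and Samadi showed that such a phase can reach an $\epsilon$-stationary point of the constraint violation in $O(\epsilon^{-3/2})$ iterations while also working on the objective. Under compactness and Lipschitz assumptions of the same kind, the exponent is lowered here to $3(d-1)/(2d+4)$, and to $3d/(2d+12)$ with randomization, up to logarithmic factors. The integer $d$ is the largest nullity of the Hessian of the violation at second-order stationary points with a rank-deficient Jacobian. It can stay bounded as the problem grows, and no error bound or growth condition is needed. When a feasible point is known to lie on a computable $s$-dimensional surface, the exponent $3s/(2s+15)$ is attained and shown to be optimal.

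## 1. Introduction

This paper concerns the cost of the feasibility phase for the problem

$$\min_{x\in\mathbb R^N} f(x)\quad\text{s.t.}\quad c(x)=0,\qquad c:\mathbb R^N\to\mathbb R^M.$$

With $J$ the Jacobian of $c$, this phase seeks a point at which $v:=\frac12\|c\|^2$ satisfies $\|\nabla v\|=\|J^Tc\|\le\epsilon$. Cartis, Gould, and Toint [4] obtain one in $O(\epsilon^{-3/2})$ iterations. The main theorem of Curtis, Robinson, and Samadi [7, §3.2] gives the same bound for a trust funnel method [11] that also takes steps to reduce $f$. It assumes that the iterates stay in a compact set. The exponent $3/2$ reappears in the recent single-phase method of Dimou and O'Neill [9], and it is optimal for unconstrained problems of unrestricted dimension [3].

Two ways of doing better are known. One is to assume an inequality relating function values to derivatives, as in [6]. The other is to exploit a small number of variables. This was begun by Vavasis [16], continued in [2, 12], and recently developed under higher-order smoothness [17] and for deterministic and randomized second-order methods on a box [18, 19]. In these works, however, the exponent is tied to $N$, which is large in most constrained applications.

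We show that $N$ can be replaced by the number $d$ of directions in which $v$ is degenerate. The resulting exponents of $1/\epsilon$ are as follows.

| | exponent | $d=1$ | $2$ | $3$ | $6$ |
|---|---|---|---|---|---|
| Curtis, Robinson, and Samadi | $3/2$ | $3/2$ | $3/2$ | $3/2$ | $3/2$ |
| Theorem 3.9, deterministic | $\frac{3(d-1)}{2d+4}$ | $0$ | $3/8$ | $3/5$ | $15/16$ |
| Theorem 3.9, randomized | $\frac{3d}{2d+12}$ | $3/14$ | $3/8$ | $1/2$ | $3/4$ |
| Corollary 4.5, feasible case | $\frac{3d}{2d+15}$ | $3/17$ | $6/19$ | $3/7$ | $2/3$ |

The choice $d=N$ is always allowed, so the exponent is always below $3/2$. For that choice, Theorem 3.9 belongs to the fixed-dimensional setting of [17–19], and we claim no novelty. The contributions are the bounds for $d<N$ and the results of §4.

Several ingredients are borrowed. The low-dimensional surfaces that we search come from the Lyapunov–Schmidt reduction and resemble the ravines of [8]. The deterministic search adapts the cut and flow method of Bubeck and Mikulincer [2]. The randomized search starts from Aldous's idea of sampling before descending [1]. Fixed-radius trust region steps appear in [14]. The main additional difficulty is that the surfaces are unknown and only locally defined, so the iterates might pass repeatedly from one to another.

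The improvement has a price. The constants grow exponentially with $d$ and involve a packing number that is independent of $\epsilon$ but can be large. We also require Lipschitz continuity near the iterates, whereas [7] requires it only along the trial steps. We prove a matching lower bound for Theorem 4.3, but not for Theorem 3.9.

### 1.1. Organization

The algorithm is described in §2 and analyzed in §3. Feasible problems are treated in §4, and §5 contains closing remarks.

### 1.2. Notation

Norms are Euclidean or induced, and $B(x,\delta)$ is a closed ball. The eigenvalues of a symmetric $N\times N$ matrix are $\lambda_1\le\dots\le\lambda_N$, with $\lambda_{N+1}:=\infty$. An *$r$-net* of a bounded set is a maximal subset whose points are more than $r$ apart. Every point of the set is then within $r$ of the net. The constant in $O_d(\cdot)$ depends only on $d$.

### 1.3. Preliminaries

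Throughout, $f$ and $c$ are twice continuously differentiable, $g^v:=\nabla v$, and $H^v:=\nabla^2v$. An *evaluation* computes $f$, $c$, and their first two derivatives at one point. An iteration of the method in [7] uses one evaluation. We count every evaluation, including those inside subroutines. In §§2–3, the only subproblems are trust region problems, linear least-squares problems, and eigenvalue decompositions.

## 2. Phase 1: Searching the Degenerate Directions

The algorithm maintains an iterate $x$ and a funnel radius $v^{\max}\ge v(x)$. It has a deterministic variant D and a randomized variant R. Its inputs are $\Delta\in(0,\frac1{10}]$, $d\in\{1,\dots,N\}$, and $\epsilon\in(0,\Delta^2/50]$. Let $q:=d-1$ in variant D and $q:=d/2$ in variant R, and set

$$h:=\sqrt{2\epsilon/3},\qquad r:=4h\Big(\frac{\Delta}{8h}\Big)^{q/(q+3)}.\tag{2.1}$$

Since $8h\le\Delta$, we have $4h\le r\le\Delta/2$.

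### 2.1. Step computation

#### 2.1.1. Normal steps

Let $T_\delta(x):=x+n$, where $n$ is a global solution, selected by a fixed rule, of

$$\min_{\|n\|\le\delta}\ g^v(x)^Tn+\tfrac12n^TH^v(x)n.$$

Let $G(x):=x-J(x)^\dagger c(x)$ be the Gauss–Newton point. We call $x$ a *stalling point* if

$$v(G(x))>\tfrac12v(x)\quad\text{and}\quad v(T_\Delta(x))>v(x)-\tfrac13\Delta^3.\tag{2.2}$$

#### 2.1.2. Charts and probes

The *chart* of a stalling point $x$ has center $\bar x:=T_\Delta(x)$ and *core* $B(\bar x,2\Delta)$. Let $[U\ W]$ be an orthogonal matrix of eigenvectors of $H^v(\bar x)$, with $U$ corresponding to the $d$ smallest eigenvalues. Define

$$\Lambda:=W^TH^v(\bar x)W,\qquad \pi(y):=U^T(y-\bar x),$$

$$\mathcal C:=\{\bar x+Uu+Ww:\ \|u\|\le4\Delta,\ \|w\|\le4\Delta\},$$

$$\Theta_u(w):=w-\Lambda^{-1}W^Tg^v(\bar x+Uu+Ww).$$

If $d=N$, then the variable $w$ is absent.

Given $\|u\|\le4\Delta$, apply $\Theta_u$ to the zero vector $\lceil\log_4(6\Delta/r)\rceil$ times, and call the result $\tilde w$. The *probe* at $u$ is

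$$p(u):=T_{2r}(z(u)),\qquad\text{where}\quad z(u):=\bar x+Uu+W\tilde w.$$

### 2.2. Step acceptance

A *local iteration* consists of three steps.

1. Compute $y:=T_h(x)$. If $\|g^v(y)\|\le\epsilon$, then the whole algorithm returns $y$.
2. Set $v^{\max}\gets v^{\max}-h^3/6$. Choose any $t$ with $\|t\|\le h$, such as a tangential step for a model of $f$.
3. If $f(y+t)<f(x)$ and $v(y+t)\le v^{\max}$, then set $x\gets y+t$ (an F-iteration). Otherwise set $x\gets y$ (a V-iteration).

A local iteration moves $x$ by at most $2h\le r/2$. Probes are accepted through the following procedure.

**Descend**$(\mathcal P)$, for a finite set $\mathcal P\subset\mathbb R^N$. Replace $x$ by a minimizer of $v$ over $\mathcal P\cup\{x\}$ and set $v^{\max}\gets\min\{v^{\max},v(x)+r^3\}$. Then perform $\lceil30r^3/h^3\rceil$ local iterations.

### 2.3. Algorithm statement

Variant D uses two subroutines, each acting in a given chart.

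**Clear**$(\mathcal A)$, for $\mathcal A\subseteq B(0,4\Delta)\subset\mathbb R^d$. Call Descend on the probes at the points of an $r$-net of $\mathcal A$.

**Bisect.** Start with the cube $\mathcal B:=[-3\Delta,3\Delta]^d$ and repeat the following round.

1. Let $Q:=\mathcal B\cap B(0,3\Delta)$, and let $\Sigma$ be the union of the $d$ axis-parallel hyperplanes through the center of $\mathcal B$.
2. Call Clear$(\{u\in Q:\operatorname{dist}(u,\Sigma)\le2r\})$.
3. Replace $\mathcal B$ by one of its $2^d$ closed half-size subcubes that contains $\pi(x)$.

Variant R uses a fixed $r$-net $\mathcal U$ of $B(0,2\Delta)\subset\mathbb R^d$ and one subroutine, which acts in all stored charts at once.

**Flood.**

1. Start with $\mathcal P:=\{x\}$.
2. For each $y\in\mathcal P$, each stored chart, and each $u\in\mathcal U$ with $\|u-\pi(y)\|\le7r$, compute that chart's probe $p(u)$. Add it to $\mathcal P$ if $v(p(u))\le v^{\max}+3r^3$. Continue until every member of $\mathcal P$ has been processed once.
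3. Call Descend$(\mathcal P)$, but interrupt it as soon as a local iteration produces an iterate outside all stored cores.

**Algorithm 1.** Choose $x$ and set $v^{\max}:=v_0^{\max}\ge v(x)$. Perform successive *passes*, each of which executes the first applicable line below.

1. If $\|g^v(x)\|\le\epsilon$, return $x$.
2. If $x$ lies in the core of a stored chart, call Bisect in that chart (variant D) or Flood (variant R).
3. If $v(G(x))\le v(x)/2$, set $x\gets G(x)$ and $v^{\max}\gets v^{\max}/2$.
4. If $v(T_\Delta(x))\le v(x)-\Delta^3/3$, set $x\gets T_\Delta(x)$ and $v^{\max}\gets v^{\max}-\Delta^3/3$.
5. Store the chart of $x$. In variant D, call Clear$(\{u:3\Delta\le\|u\|\le3\Delta+2r\})$. In variant R, draw $\lceil|\mathcal U|^{1/2}\rceil$ independent uniform points of $\mathcal U$ and call Descend on their probes.

## 3. Convergence and Complexity Analyses for Phase 1

We work under the following assumption.

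**Assumption 3.1.** The iterates lie in a compact set $\mathcal X$ that does not depend on $(\Delta,d,\epsilon)$ or on the random draws. The Hessian $H^v$ is $L$-Lipschitz on each unit ball centered in $\mathcal X$.

This holds if $\{x:v(x)\le v_0^{\max}\}$ is bounded and $H^v$ is locally Lipschitz. After replacing $(c,\epsilon)$ by $(c/\sqrt L,\epsilon/L)$, we take $L=1$. The algorithm was stated in this scaling.

Let $\mathcal D_\Delta$ be the set of stalling points in $\mathcal X$. Let $P<\infty$ be the largest number of points of $\mathcal D_\Delta$ with pairwise distances greater than $\Delta$. We call $(\Delta,d)$ *admissible* if

$$\lambda_{d+1}(H^v(x))\ge25\Delta\quad\text{for all }x\in\mathcal D_\Delta.\tag{3.1}$$

The pair $(\Delta,N)$ is always admissible. For another example, suppose that $\|H^v-I\|_F\le\beta$ on $\mathcal X$. Then at most $4\beta^2$ eigenvalues are below $\frac12$, so $(\frac1{50},d)$ is admissible whenever $d\ge4\beta^2$, however large $N$ is. We assume admissibility through Theorem 3.9.

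### 3.1. Convergence analysis for phase 1

We begin with two standard properties of a trust region step.

**Lemma 3.2.** *Suppose that $H^v$ is $1$-Lipschitz on $B(x,\delta)$, and let $y=T_\delta(x)$.*

*(i) $v(y)\le\min_{B(x,\delta)}v+\delta^3/3$.*

*(ii) If $v(y)>v(x)-\delta^3/3$, then $\|g^v(y)\|\le\frac32\delta^2$ and $H^v(y)\succeq-2\delta I$.*

*Proof.* The quadratic Taylor model has error at most $\delta^3/6$ on the ball, which gives (i).

By [5, Corollary 7.2.2], the step $n=y-x$ has a multiplier $\lambda\ge0$ with

$$(H^v(x)+\lambda I)n=-g^v(x),\qquad H^v(x)+\lambda I\succeq0,\qquad\lambda(\delta-\|n\|)=0.$$

The model decrease is therefore at least $\frac12\lambda\|n\|^2$. If $\lambda\ge\delta$, then $v(x)-v(y)\ge\delta^3/2-\delta^3/6$. Hence $\lambda<\delta$ in case (ii). The conclusions follow from $\|g^v(y)\|\le\lambda\delta+\delta^2/2$ and $H^v(y)\succeq-(\lambda+\delta)I$. ∎

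The next lemma records how the funnel shrinks.

**Lemma 3.3.** *The radius $v^{\max}$ never increases, and every iterate satisfies $v(x)\le v^{\max}$. If Descend$(\mathcal P)$ starts at $x'$ and runs to completion, then it ends with*

$$v^{\max}\le\min_{\mathcal P\cup\{x'\}}v-4r^3.$$

*Proof.* Since $\frac32h^2=\epsilon$, Lemma 3.2(ii) shows that a local iteration that does not return has $v(y)\le v(x)-h^3/3$. Both of its outcomes therefore preserve $v(x)\le v^{\max}$. The other updates preserve it by construction. The local iterations of a complete call lower $v^{\max}$ by at least $5r^3$, which gives the last claim. ∎

We now show that each chart contains a $d$-dimensional valley.

**Lemma 3.4.** *The chart of any $x\in\mathcal D_\Delta$ has the following properties.*

*(i) For $\|u\|\le4\Delta$, the map $\Theta_u$ is a $\frac14$-contraction from $B(0,4\Delta)$ into $B(0,3\Delta)$. With $w(u)$ its fixed point, $\gamma(u):=\bar x+Uu+Ww(u)$ is $\frac43$-Lipschitz. Its image contains every stationary point of $v$ in $\mathcal C$.*

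*(ii) Every $y\in\mathcal C$ satisfies $v(y)\ge v(\hat y)+9\Delta\|y-\hat y\|^2$, where $\hat y:=\gamma(\pi(y))$.*

*(iii) If $y\in\mathcal C$ and $\|W^T(y-\bar x)\|\ge3\Delta$, then $v(y)>v(x)$.*

*Proof.* Lemma 3.2(ii), (3.1), and $\|\bar x-x\|\le\Delta$ give

$$\|g^v(\bar x)\|\le\tfrac32\Delta^2,\qquad H^v(\bar x)\succeq-2\Delta I,\qquad\Lambda\succeq24\Delta I.$$

Since $\mathcal C\subset B(\bar x,6\Delta)\subset B(x,1)$, the matrix $E:=H^v(y)-H^v(\bar x)$ has norm at most $6\Delta$ for $y\in\mathcal C$.

The derivatives of $\Theta_u(w)$ with respect to $w$ and $u$ are $-\Lambda^{-1}W^TEW$ and $-\Lambda^{-1}W^TEU$. Each has norm at most $\frac14$. As $\|\Theta_0(0)\|\le\Delta/16$, we obtain $\|\Theta_u(w)\|\le\Delta/16+2\Delta<3\Delta$. The fixed point thus exists, is unique, and is $\frac13$-Lipschitz in $u$. It is characterized by $W^Tg^v=0$, which proves (i).

For fixed $u$, the function $v$ is strongly convex in $w$ with modulus $18\Delta$ and is stationary at $w(u)$. This proves (ii).

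For $y$ as in (iii), expansion about $\bar x$ gives

$$v(y)-v(\bar x)\ge-\tfrac32\Delta^2(6\Delta)-\Delta(4\Delta)^2+12\Delta(3\Delta)^2-\tfrac16(6\Delta)^3=47\Delta^3.$$

Since $v(\bar x)>v(x)-\Delta^3/3$, part (iii) follows. ∎

As a result, one probe bounds $v$ from below throughout the other $N-d$ directions of the chart.

**Lemma 3.5.** *Let $\|u\|\le4\Delta$, and let $y\in\mathcal C$ satisfy $\|\pi(y)-u\|\le r$.*

*(i) $v(p(u))\le v(y)+3r^3$.*

*(ii) If $v(y)\le v(p(u))+r^3$, then $\|y-p(u)\|\le5r$.*

*Proof.* By Lemma 3.4(i), $\|z(u)-\gamma(u)\|\le r/2$. Hence $\hat y=\gamma(\pi(y))$ is within $\frac43r+\frac12r\le2r$ of $z(u)$. The ball $B(z(u),2r)$ lies within $8\Delta<1$ of the stalling point, so Lemma 3.2(i) gives $v(p(u))\le v(\hat y)+3r^3$. Part (i) follows from Lemma 3.4(ii).

In case (ii), the same inequalities give $9\Delta\|y-\hat y\|^2\le4r^3$, so $\|y-\hat y\|\le r$. Therefore $\|y-p(u)\|\le r+2r+2r$. ∎

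Call $\mathcal A\subset\mathbb R^d$ *cleared* in a chart if $v(y)>v^{\max}$ for all $y\in\mathcal C$ with $\pi(y)\in\mathcal A$. By Lemmas 3.3 and 3.5(i), a completed call of Clear$(\mathcal A)$ leaves $\mathcal A$ cleared for the rest of the run. This allows us to prove that variant D stops after its first visit to line 2.

**Lemma 3.6.** *If Bisect is called, then the algorithm returns within $1+\lceil\log_2(3\Delta/(2r))\rceil$ rounds.*

*Proof.* Write $Q^+:=Q+B(0,2r)$ and

$$\mathcal K:=\{\bar x+Uu+Ww:\ u\in Q,\ \|w\|\le3\Delta\}.$$

We claim that each round starts with $x\in\mathcal K$ and with $Q^+\setminus Q$ cleared. This holds in the first round because $x$ is in the core and line 5 cleared the surrounding shell. The call in line 5 also brought $v^{\max}$ below the value of $v$ at the chart's stalling point.

Suppose that the claim holds at the start of a round. Let $y$ be within $2r$ of $\mathcal K$ and satisfy $v(y)\le v^{\max}$. Then $y\in\mathcal C$, since $2r\le\Delta$. The cleared set forces $\pi(y)\in Q$, and Lemma 3.4(iii) gives $\|W^T(y-\bar x)\|<3\Delta$. Thus $y\in\mathcal K$.

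Every probe $p(u)$ of the round is within $2r$ of $z(u)\in\mathcal K$, and a local iteration moves by at most $r/2$. It follows that all iterates of the round lie in $\mathcal K$.

Let $Q'$ be the next value of $Q$, and take $u\in Q'^+\setminus Q'$. If $u\notin Q$, then $u\in Q^+\setminus Q$, which is cleared. If $u\in Q$, then $u$ is outside the chosen subcube, so a segment of length at most $2r$ from $u$ to $Q'$ meets $\Sigma$. In this case $u$ was cleared during the round. This proves the claim.

Once the side of $\mathcal B$ is at most $4r$, all of $Q$ is within $2r$ of $\Sigma$. Completing that round would clear $Q$, contradicting $x\in\mathcal K$ and $v(x)\le v^{\max}$. The side starts at $6\Delta$ and is halved in each round, which gives the bound. ∎

The counterpart for variant R allows the iterates to move between charts.

**Lemma 3.7.** *In each call of Flood, either the algorithm returns or Descend is interrupted.*

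*Proof.* Suppose that neither occurs. Let $y_0\in\mathcal P$ be the minimizer chosen by Descend, and let $y_1,\dots,y_m$ be the iterates that follow. Each of these lies in a stored core. We show by induction that every $y_j$ is within $5r$ of $\mathcal P$. This is clear for $j=0$.

Suppose that $\|y_{j-1}-y\|\le5r$ with $y\in\mathcal P$. In a chart whose core contains $y_j$, choose $u\in\mathcal U$ with $\|u-\pi(y_j)\|\le r$. Then

$$\|u-\pi(y)\|\le r+r/2+5r\le7r,$$

so Flood computed $p(u)$. Lemma 3.5(i) gives $v(p(u))\le v(y_j)+3r^3$. Since $v(y_j)$ is at most the value of $v^{\max}$ used in building $\mathcal P$, this probe was added to $\mathcal P$. Consequently,

$$v(y_j)\le v(y_0)+r^3\le v(p(u))+r^3,$$

and Lemma 3.5(ii) completes the induction.

The same argument shows that $v(y_m)\ge\min_{\mathcal P}v-3r^3$, which contradicts Lemma 3.3. ∎

### 3.2. Complexity analysis for phase 1

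We first count passes. With $B_J:=\max_{\mathcal X}\|J\|$, let

$$K_0:=1+\frac{3v_0^{\max}}{\Delta^3}+\log_2\Big(1+\frac{2B_J^2v_0^{\max}}{\epsilon^2}\Big).$$

**Lemma 3.8.** *Lines 3 and 4 are together executed at most $K_0$ times, and line 5 at most $P$ times. Bisect is called at most once, and Flood at most $K_0+P$ times. In particular, Algorithm 1 terminates.*

*Proof.* Line 3 halves $v^{\max}$ and is reached only when $v^{\max}\ge v(x)>\epsilon^2/(2B_J^2)$. Line 4 lowers $v^{\max}$ by $\Delta^3/3$ and leaves it nonnegative. These facts give the first bound.

A core contains the ball of radius $\Delta$ about its stalling point, and line 5 is reached only outside all cores. The stored stalling points are therefore more than $\Delta$ apart, which gives the second bound.

The claim about Bisect is Lemma 3.6. By Lemma 3.7, each call of Flood is immediately preceded by a pass that executes line 3, 4, or 5. ∎

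We can now prove the main result.

**Theorem 3.9.** *Suppose that Assumption 3.1 holds with $L=1$, that $(\Delta,d)$ is admissible, and that $\kappa:=\Delta^2/\epsilon\ge50$. Then Algorithm 1 returns a point with $\|J^Tc\|\le\epsilon$. The number of evaluations in variant D is*

$$O_d\Big(K_0+P\,\kappa^{\frac{3(d-1)}{2d+4}}\log^2\kappa\Big),$$

*and the expected number in variant R is*

$$O_d\Big(K_0+(K_0+P)P^2\,\kappa^{\frac{3d}{2d+12}}\log\kappa\Big).$$

*Proof.* If $P=0$, then lines 2 and 5 are never executed and Lemma 3.8 gives the result. Suppose that $P\ge1$, and let $A:=\kappa^{3q/(2q+6)}$. This is the power of $\kappa$ displayed for the respective variant. By (2.1),

$$(r/h)^3=O_d(A)\qquad\text{and}\qquad(\Delta/r)^q=O_d(A).$$

A probe thus costs $O(\log\kappa)$ evaluations, and the local iterations in a call of Descend cost $O_d(A)$.

*Variant D.* Each set passed to Clear lies in $B(0,4\Delta)$. It is a shell of thickness $2r$ or is contained in $d$ slabs of thickness $4r$. Comparing volumes shows that its $r$-net has $O_d((\Delta/r)^{d-1})=O_d(A)$ points. By Lemmas 3.6 and 3.8, Clear is called at most $P+O(\log\kappa)$ times. The first bound follows.

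*Variant R.* Here $|\mathcal U|\le(1+4\Delta/r)^d=O_d(A^2)$, so line 5 costs $O_d(PA\log\kappa)$ in total.

For the $i$th stored chart, let $m_i$ be the smallest value of $v$ among its $k=\lceil|\mathcal U|^{1/2}\rceil$ sampled probes, and let

$$Z_i:=|\{u\in\mathcal U:v(p(u))<m_i\}|.$$

Set $Z_i:=0$ if fewer than $i$ charts are stored. Condition on the history before this sample is drawn, which fixes all probe values in the chart. If $Z_i\ge j$, then the sample missed the $j$ points with smallest probe values, ties being broken in a fixed order. Hence

$$\mathbb E[Z_i]\le\sum_{j=1}^{|\mathcal U|}\Big(1-\frac j{|\mathcal U|}\Big)^k\le\frac{|\mathcal U|}{k+1}=O_d(A).$$

After line 5, Lemma 3.3 gives $v^{\max}+3r^3<m_i$. Every call of Flood therefore has $|\mathcal P|\le1+\sum_{i=1}^PZ_i$. A ball of radius $7r$ contains at most $15^d$ points of $\mathcal U$, so each member of $\mathcal P$ causes at most $15^dP$ probes. Each call thus costs

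$$O_d\Big(A+P\Big(1+\sum_{i=1}^PZ_i\Big)\log\kappa\Big).$$

Multiplying by the deterministic bound $K_0+P$ on the number of calls and taking expectations completes the proof. ∎

It remains to identify how small $d$ can be taken. Define

$$\mathcal S:=\{x\in\mathcal X:\ g^v(x)=0,\ H^v(x)\succeq0,\ \operatorname{rank}J(x)<M\},$$

and let $d_*$ be the smallest positive integer that bounds the nullity of $H^v$ on $\mathcal S$.

**Corollary 3.10.** *Under Assumption 3.1, $(\Delta,d_*)$ is admissible for all sufficiently small $\Delta$. For such a fixed $\Delta$, variants D and R need, respectively,*

$$O\Big(\epsilon^{-\frac{3(d_*-1)}{2d_*+4}}\log^2\tfrac1\epsilon\Big)\qquad\text{and}\qquad O\Big(\epsilon^{-\frac{3d_*}{2d_*+12}}\log^2\tfrac1\epsilon\Big)$$

*evaluations, the latter in expectation. If $\mathcal S$ is empty, then both need $O(\log(1/\epsilon))$.*

*Proof.* Let $\Delta_i\to0$ and $x_i\in\mathcal D_{\Delta_i}$, with $x_i\to x_*$. Lemma 3.2(ii) gives $g^v(x_*)=0$ and $H^v(x_*)\succeq0$.

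If $J(x_*)$ had rank $M$, then $c(x_*)=0$ and $\|c(G(x))\|=O(\|c(x)\|^2)$ near $x_*$. This contradicts (2.2) for large $i$. Hence $x_*\in\mathcal S$, and so $\lambda_{d_*+1}(H^v(x_*))>0$.

By compactness, (3.1) cannot fail along a sequence $\Delta_i\to0$. Likewise, if $\mathcal S$ is empty, then $\mathcal D_\Delta$ is empty for small $\Delta$. The bounds now follow from Theorem 3.9. ∎

Knowledge of $(L,\Delta,d_*)$ is not essential for these rates. One can interleave runs over a countable list of choices, giving the $i$th run a share $2^{-i}$ of the evaluations and dropping any run that becomes undefined. A run returns only after checking $\|g^v\|\le\epsilon$, so wrong choices cost only a factor independent of $\epsilon$. Interleaving with the method of [7] also retains its bound.

## 4. Feasible Problems: A Smaller Exponent

The gradient $J^Tc$ contains the residual as a factor, which can be exploited when the problem is feasible. We combine a grid warm start, as in [16], with the tensor-Newton model of [10], measured in the unsquared norm as in [15]. In this section no objective steps are taken. The subproblems are nonconvex quartic problems, and only evaluations are counted.

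**Assumption 4.1.** There are an integer $s\ge1$, a constant $\Gamma\ge1$, and a $2$-Lipschitz map $\gamma$ from the unit ball of $\mathbb R^s$ to $\mathbb R^N$ with the following properties.

(a) The image of $\gamma$ contains a feasible point. For any $\rho\in(0,1]$, each $\gamma(u)$ can be located to within $\rho$ using at most $\Gamma\log(2/\rho)$ evaluations.

(b) The derivative $\nabla^2c$ is $\Gamma$-Lipschitz and $\|H^v\|\le\Gamma$ on every unit ball whose center satisfies $\|c\|\le1$ or lies within distance one of the image of $\gamma$.

For example, if feasibility can be restored by a bounded change in $M$ specified variables, then after scaling one may take $\gamma$ affine and $s=M$, whatever the value of $N$.

Write $\theta:=\|c\|$. Let $S_\delta(x):=x+n$, where $n$ minimizes $\|c(x)+J(x)n+\frac12\nabla^2c(x)[n,n]\|$ over $\|n\|\le\delta$. For $\delta\le1$ and centers as in (b), Taylor's theorem gives

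$$\theta(S_\delta(x))\le\min_{B(x,\delta)}\theta+\Gamma\delta^3/3.\tag{4.1}$$

Through Theorem 4.3, implied constants depend only on $s$ and $\Gamma$. The first lemma bounds the work that remains once the residual is small. Its gradually tightened acceptance test is related to the trapping arguments of [2, 12].

**Lemma 4.2.** *Let Assumption 4.1(b) hold and let $\epsilon\le\eta\le1$. From a point with $\theta\le\eta$, a point with $\|g^v\|\le\epsilon$ can be found in $O(\eta^{5/2}\epsilon^{-3/2}+\log(2/\epsilon))$ evaluations.*

*Proof.* Set

$$\zeta:=\frac{\epsilon}{6\eta},\qquad\delta_0:=\sqrt{\frac{\zeta}{2\Gamma}},\qquad D(\delta):=\zeta\delta\Big(2-\frac\delta{\delta_0}\Big).$$

Start with $\delta=\delta_0$. Move to $S_\delta(x)$ if this lowers $\theta$ by at least $D(\delta)$, and otherwise halve $\delta$. At most $\eta/(\zeta\delta_0)=O(\eta^{5/2}\epsilon^{-3/2})$ moves are made with radius $\delta_0$.

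If the step is rejected at $(x,\delta)$, then (4.1) gives

$$\min_{B(x,\delta)}\theta>\theta(x)-D(\delta)-\Gamma\delta^3/3\ge\theta(x)-3\zeta\delta.\tag{4.2}$$

Two subsequent moves of radius $\delta/2$ would stay in $B(x,\delta)$ and lower $\theta$ by at least $2D(\delta/2)=D(\delta)+\Gamma\delta_0\delta^2$. This contradicts (4.2). Hence each radius below $\delta_0$ is used at most twice.

At a rejection, (4.2) and convexity of $t\mapsto t^2/2$ imply that $v\ge v(x)-3\eta\zeta\delta=v(x)-\epsilon\delta/2$ on $B(x,\delta)$. A step of length $\delta$ along $-g^v(x)$ gives a value of at most $v(x)-\delta\|g^v(x)\|+\Gamma\delta^2/2$. Thus $\|g^v(x)\|\le(\epsilon+\Gamma\delta)/2$, and we may stop at the first rejection with $\delta\le\epsilon/\Gamma$. ∎

Balancing this cost against that of the warm start gives the upper bound.

**Theorem 4.3.** *Under Assumption 4.1, for all small $\epsilon$, a deterministic method finds a point with $\|J^Tc\|\le\epsilon$ in*

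$$O\big(\epsilon^{-3s/(2s+15)}\log(1/\epsilon)\big)$$

*evaluations.*

*Proof.* Let $\rho:=\epsilon^{3/(2s+15)}$. For each $u$ in a $\rho$-net of the unit ball, compute a point $z$ within $\rho$ of $\gamma(u)$ and evaluate at $S_{3\rho}(z)$. This takes $O(\rho^{-s}\log(1/\rho))$ evaluations.

Some $z$ is within $3\rho$ of a feasible point. By (4.1), the best point found has $\theta\le\eta:=9\Gamma\rho^3$. For small $\epsilon$ we have $\epsilon\le\eta\le1$, and $\eta^{5/2}\epsilon^{-3/2}=O(\rho^{-s})$. Lemma 4.2 completes the proof. ∎

To show that this exponent is optimal, we use the following result of Carmon, Duchi, Hinder, and Sidford [3, §5]. There is an absolute constant $\ell$ such that, for every $T\ge1$, some dimension $n$ admits a random smooth function $F:\mathbb R^n\to\mathbb R$ with these properties:

- $F(0)=0$ and $F\ge-12T$.
- $\nabla F$ and $\nabla^2F$ are $\ell$-Lipschitz.
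- For any randomized algorithm that observes the value and all derivatives of $F$ at its query points, with probability at least $\frac34$, the first $T$ queries all have $\|\nabla F\|>\frac12$.

The idea of adding a hidden well to this function is also taken from [3].

**Theorem 4.4.** *For each $s\ge1$ there are $\Gamma\ge1$ and $a>0$ such that the following holds for all small $\epsilon$. There are a dimension $N$ and a distribution of problems satisfying Assumption 4.1, with $M=1$ and $\gamma(u)=(u,0)$, on which every randomized algorithm, with probability at least $\frac12$, has $\|J^Tc\|>\epsilon$ at each of its first $\lfloor a\epsilon^{-3s/(2s+15)}\rfloor$ evaluation points.*

*Proof.* Set

$$\rho:=(3\epsilon)^{3/(2s+15)},\qquad T:=\lfloor(2\rho)^{-s}/4\rfloor,\qquad\sigma:=\rho(12T)^{-1/3}.$$

A $2\rho$-net of the unit ball of $\mathbb R^s$ has at least $4T$ points, and the balls of radius $\rho$ about them are disjoint. Choose $u_*$ uniformly from this net, independently of $F$. Let $\psi:\mathbb R^s\to[0,1]$ be smooth and supported in the unit ball, with $\psi(0)=1$. Define

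$$c^0(u,w):=2\rho^3+\sigma^3F(w/\sigma),\qquad c(u,w):=c^0(u,w)-2\rho^3\psi\big((u-u_*)/\rho\big).$$

Then $c(u_*,0)=0$, so Assumption 4.1(a) holds. The second and third derivatives of $c$ are bounded by a constant $C$ depending only on $s$. Since $c\ge-1$, it follows that $\|\nabla c\|^2\le2C(c+1)$. Thus $c$ and $\nabla c$ are uniformly bounded within distance two of $\{|c|\le1\}$, a set that contains the image of $\gamma$. This gives Assumption 4.1(b).

Run the algorithm on $c^0$. Its first $T$ queries are independent of $u_*$, so with probability at least $\frac34$ they all have $\|u-u_*\|>\rho$. On that event, the runs on $c$ and $c^0$ agree for $T$ evaluations. With probability at least $\frac34$, these queries also all have $\|\nabla F(w/\sigma)\|>\frac12$.

When both events occur, $c=c^0\ge\rho^3$ at each query. Hence

$$\|g^v\|=c\,\|\nabla c\|>\tfrac12\rho^3\sigma^2\ge\tfrac13\rho^{(2s+15)/3}=\epsilon.$$

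Since $T$ is of order $\epsilon^{-3s/(2s+15)}$, the result follows. ∎

The surface need not be supplied in advance, because the valley of a chart can serve as one. The next result replaces the full-rank hypothesis in the corollary of [7, §3.2] by the absence of infeasible second-order stationary points.

**Corollary 4.5.** *Suppose that $\nabla^2c$ is locally Lipschitz and that $v$ has bounded sublevel sets. Let $\mathcal X=\{v\le v_0^{\max}\}$, and suppose that every point of $\mathcal S$ is feasible. Then a point with $\|J^Tc\|\le\epsilon$ can be found deterministically in $O(\epsilon^{-3d_*/(2d_*+15)}\log(1/\epsilon))$ evaluations, with a problem-dependent constant.*

*Proof.* Scale so that $L=1$. By Corollary 3.10, we may assume that $\mathcal S$ is nonempty. As $\mathcal S$ is compact, $\lambda_{d_*+1}(H^v)\ge25\Delta$ on $\mathcal S$ for some $\Delta\le\frac1{10}$. The proof of that corollary provides $\Delta'\le\Delta/2$ such that $\mathcal D_{\Delta'}$ lies within $\Delta/2$ of $\mathcal S$.

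Run lines 1, 3, and 4 with $\Delta'$ in place of $\Delta$. After $O(\log(1/\epsilon))$ evaluations, they return or reach a stalling point $x$. In the latter case, $\bar x:=T_{\Delta'}(x)$ is within $\Delta$ of some $x_*\in\mathcal S$, and

$$\|g^v(\bar x)\|\le\tfrac32\Delta^2,\qquad\lambda_{d_*+1}(H^v(\bar x))\ge24\Delta.$$

The proof of Lemma 3.4(i) therefore applies at $\bar x$ with parameters $(\Delta,d_*)$. The resulting valley contains the feasible point $x_*$. After rescaling its parameter by $4\Delta$, it satisfies Assumption 4.1 with $s=d_*$, and Theorem 4.3 applies. ∎

At a feasible point $x_*$, the nullity of $H^v$ is $N-\operatorname{rank}J(x_*)$, which includes all degrees of freedom. Locally, this can be reduced by a form of deflation [13]. Let $I$ index a basis of the rows of $J(x_*)$, fix any vector $b$, and define

$$\mathcal L(x,y):=y^Tc_I(x)+b^Tc_{I^c}(x).$$

This function has a stationary point $(x_*,y_*)$. Since the rows indexed by $I$ are independent, the nullity $s$ of its Hessian there equals the nullity of the quadratic form $\nabla^2_{xx}\mathcal L$ on $\operatorname{Null}(J(x_*))$. The proof of Lemma 3.4(i) uses the bound on $\|\Lambda^{-1}\|$ but not the sign of $\Lambda$. It thus applies to a multiple of $\mathcal L$, with $U$ chosen for the eigenvalues of smallest modulus. Any center sufficiently close to $(x_*,y_*)$ then yields a surface through $x_*$ of dimension $\max\{s,1\}$ for use in Theorem 4.3.

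## 5. Conclusion

A trust funnel phase has been presented whose complexity exponent is below $3/2$ and is determined by the nullity of the Hessian of the constraint violation. It retains steps that reduce the objective and uses only standard subproblems. For feasible problems, the least-squares structure lowers the exponent further, to a value that is optimal when a feasible point is known to lie on a given surface. We have not determined the best dependence on the packing number $P$, nor tested the method numerically.
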